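\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ga}{\alpha}
\newcommand{\At}{\mathit{At}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\charset}{\mathit{char}}
\newcommand{\Cont}{\mathrm{Cont}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\sn}{\mathsf n}
\newcommand{\spp}{\mathsf p}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}[thm]{Example}

\title{Optimal Exponents for Unit Propagation Encodings\\ of the Interiors and Exteriors of Horn Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

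\begin{abstract}
Makino and Ono showed that four deduction problems for the $\ga$-interiors and $\ga$-exteriors of Horn theories are intractable, and solved them in polynomial time for fixed $\ga$. We determine how far these polynomials can be lowered if queries are answered by unit propagation on a precomputed CNF with arbitrary auxiliary variables. The lower bounds need no complexity assumption.

Fix $\ga\ge1$ and consider theories with $n$ atoms. For Horn formulas of length $L$, where $n\le L\le n^2$, the optimal worst-case length of such a CNF is $n^\ga L$, both for the exterior and for its Horn envelope. For theories with $m$ characteristic models, where $n^{\Omega(1)}\le m\le n$, it is $n^{\ga+1}m$ for the interior and, if $\ga\ge2$, $m^\ga n$ for the exterior. These bounds are tight up to a factor $n^{o(1)}$, and the last two come with faster deduction algorithms. We also show that polynomial-length encodings of the exteriors of Horn formulas can require $\Omega(n^{\ga+1})$ variables, which is optimal up to a constant factor.
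\end{abstract}

\section{Introduction}
A conclusion drawn from a knowledge base deserves more trust if it survives small errors in the base. Makino and Ibaraki \cite{MI} introduced two operations that make this precise. The $\ga$-interior $\sigma_{-\ga}(\Sigma)$ of a theory $\Sigma$ keeps those models that remain models after any $\ga$ or fewer bits are flipped. The $\ga$-exterior $\sigma_\ga(\Sigma)$ admits every vector that can be turned into a model by at most $\ga$ flips.

Makino and Ono \cite{MO} classified clausal deduction from the interior, the exterior and the Horn envelope of the exterior of a Horn theory, given either by a formula or by its characteristic models. Two of the six problems take linear time. The other four are NP-complete or co-NP-complete, and their algorithms for these enumerate sets of up to $\ga$ atoms. We ask how much of this enumeration is necessary.

\medskip
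\noindent{\bf Main problems considered}.
A knowledge base is usually queried many times, so we allow unlimited preprocessing. An \emph{encoding} of a theory $\Gamma$ is a CNF $\Phi$, possibly with auxiliary variables, such that $\Gamma$ implies a clause $c$ exactly when unit propagation refutes $\Phi\wedge\ol c$. This includes every Horn formula whose models project onto those of $\Gamma$, and every unit refutation complete encoding \cite{dV,KS}.

\begin{itemize}
\item How long must an encoding be in each of the four hard cases, when $\ga$ is fixed? The formula-based algorithms of \cite{MO} can be written as encodings whose length is their worst-case running time. The question thus asks for the limit of a class of methods that contains them.
\item How many auxiliary variables does a short encoding need?
\item Deduction from an exterior takes $2^q$ times polynomial time if the query has $q$ negative literals, whatever $\ga$ is \cite{MO}. Can an encoding lower the base~$2$?
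\end{itemize}

\noindent{\bf Main results}.
Let $n$ be the number of atoms, $L\ge n$ a bound on the length of the formula, and $m$ the number of characteristic models. Figure~\ref{fig} gives the answers to the first question, with their ranges of validity.

\begin{itemize}
\item For formulas, the bound $O(n^\ga L)$ of \cite{MO} is optimal among encodings up to a factor $n^{o(1)}$, for exteriors and for their envelopes. Moreover, $O(n^{\ga+1})$ variables suffice for polynomial length, while for some theories $o(n^{\ga+1})$ variables force superpolynomial length (Theorems~\ref{th-up}, \ref{th-formula}, \ref{th-var} and~\ref{th-env}).
\item For characteristic models, there is room for improvement. We lower the time for interiors from $O(n^{\ga+2}m)$ to $O(n^{\ga+1}m)$. For exteriors with $\ga\ge2$ we obtain $O(m^\ga n)$ in place of $O(n^{\ga+1}m)$, a gain of at least a factor $n$ when $m\le n$. Both algorithms build encodings, and both encodings are optimal up to a factor $n^{o(1)}$ (Theorems~\ref{th-int} and~\ref{th-ext}).
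\item For encodings, the base $2$ cannot be lowered under either representation. We prove this for $\ga=q/2$ whenever $q\to\infty$ and $q=n^{o(1)}$ (Theorem~\ref{th-short}).
\end{itemize}
The hard theories are obtained by a random choice. The lower bounds concern encodings and do not exclude faster algorithms of other kinds.

\begin{figure}[t]
\begin{center}\small
\begin{tabular}{ll|ccc}\hline
 & & Time in \cite{MO} & Encoding length & Lower bound\\ \hline
Formula-based & Exterior$^\star$ & $O(n^\ga L)$ & $O(n^\ga L)$ & $n^{\ga-o(1)}L$\\
 & Envelope$^\star$ & $O(n^\ga L)$ & $O(n^\ga L)$ & $n^{\ga-o(1)}L$\\ \hline
Model-based & Interior$^\dag$ & $O(n^{\ga+2}m)$ & $O(n^{\ga+1}m)$ & $n^{\ga+1-o(1)}m$\\
 & Exterior$^\ddag$ & $O(n^{\ga+1}m)$ & $O(m^\ga n)$ & $m^\ga n^{1-o(1)}$\\ \hline
\end{tabular}
\end{center}
{\small
$^\star$: The lower bound is for $n\le L\le n^2$.\\
$^\dag$: The lower bound is for $n^\gamma\le m\le n$, with any fixed $\gamma>0$.\\
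$^\ddag$: Here $\ga\ge2$, and the lower bound is for $\ga\le m\le n$.}
\caption{Worst-case bounds for fixed $\ga\ge1$}\label{fig}
\end{figure}

Bessiere et al.\ \cite{BKNW} derived lower bounds for unit propagation from those for monotone circuits. Propagation can follow cycles, and unrolling them costs a polynomial factor, which is too much when the exponent is at stake. We therefore argue about cyclic computations directly. We use the approximation method \cite{Raz,AB} in the form based on small transversals, due to Jukna \cite{Juk} and to Berg and Ulfberg \cite{BU}. Jukna applied it to partial designs, which are essentially our packings. Lower bounds for cyclic monotone circuits are also known: Cavalar and Oliveira \cite{CO} obtain $\Omega(n^3/\log^4n)$ for triangle detection from Karchmer's fusion argument.

The closest result in fine-grained complexity is that of Choudhury et al.\ \cite{CLSS}. They prove a bound $n^{r-\varepsilon}$ for acyclic monotone circuits computing the complement of $r$-Orthogonal Vectors, in dimension $n^{o(1)}$. Our hard functions are of a similar kind, but the vectors are fixed with the theory and the input only selects coordinates. We also need the dimension as a further factor in the bound. The usual argument shows that each minterm or maxterm is responsible for at least one gate. Our main technical step shows that it is responsible for almost as many gates as it has literals (Lemmas~\ref{lem-cont} and~\ref{lem-hit}). Without this step the lower bounds of Figure~\ref{fig} would fall short by a factor of up to $n$.

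Section~\ref{sec-pre} contains the definitions, and Section~\ref{sec-prog} proves the combinatorial lower bounds. Sections~\ref{sec-formula} and~\ref{sec-char} apply them to the two representations. Section~\ref{sec-env} treats envelopes.

\section{Preliminaries}\label{sec-pre}
\subsection*{Horn Theories}
We write $[q]=\{1,\dots,q\}$, and $\log$ has base $2$. Let $\At$ be a set of $n$ atoms. For $v\in\{0,1\}^{\At}$, the sets of true and false atoms are $\ON(v)$ and $\OFF(v)$. A clause $c$ has disjoint sets $P(c)$ and $N(c)$ of atoms occurring positively and negatively. It is \emph{Horn} if $|P(c)|\le1$ and \emph{negative} if $P(c)=\emptyset$. The \emph{length} $\|\Phi\|$ of a CNF is its number of literal occurrences. A Horn theory is a set of Horn clauses. Unit propagation runs in linear time and decides the satisfiability of Horn theories \cite{DG}.

The model sets of Horn theories are exactly the sets closed under componentwise conjunction. The Horn theory \emph{generated} by a set $\cM$ of vectors has as its models the vectors $\bigwedge W$ with $\emptyset\ne W\subseteq\cM$. Each Horn theory $\Sigma$ has a least generating set, its \emph{characteristic set} $\charset(\Sigma)$ \cite{KKS}.

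\subsection*{Interiors, Exteriors and Envelopes}
A vector $v$ is a model of $\sigma_{-\ga}(\Sigma)$ if all vectors within Hamming distance $\ga$ of $v$ are models of $\Sigma$. It is a model of $\sigma_\ga(\Sigma)$ if at least one of them is. The \emph{Horn envelope} $\Gamma_e$ of a theory $\Gamma$ is the Horn theory generated by the models of $\Gamma$.

Given a clause $c$, let the \emph{cost} of $v$ be $|\OFF(v)\cap N(c)|+|\ON(v)\cap P(c)|$. This is the distance from $v$ to the nearest vector falsifying $c$. Hence, as in \cite{MO},
\begin{equation}\label{eq-cost}
\sigma_\ga(\Sigma)\models c\iff\text{every model of $\Sigma$ has cost greater than $\ga$.}
\end{equation}

\subsection*{Encodings and Programs}
A CNF $\Phi$ over $\At$ and auxiliary variables is an \emph{encoding of $\Gamma$ for a class of clauses} over $\At$ if the following holds for each $c$ in the class: $\Gamma\models c$ if and only if unit propagation derives a contradiction from $\Phi$ and the negations of the literals of $c$. If no class is named, all clauses over $\At$ are meant.

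A \emph{program} is a finite set of rules $B\to z$, where the \emph{body} $B$ is a possibly empty set of variables and the \emph{head} $z$ is a variable. Some variables are \emph{inputs}, and these are never heads. The others are \emph{internal}, and one of them is the \emph{goal} $g$. A set $Y$ of inputs \emph{derives} the variables in the least superset of $Y$ closed under the rules. It is \emph{accepted} if it derives $g$. The \emph{length} of a program is the sum of $|B|+1$ over its rules. A program is \emph{binary} if all bodies have at most two elements. Cycles are allowed.

\begin{exmp}\rm
Take the rules $\emptyset\to z_{0,0}$, $\{z_{i-1,j}\}\to z_{i,j}$ and $\{z_{i-1,j-1},y_i\}\to z_{i,j}$, for $i\le h$ and $j\le\ga+1$. They derive $z_{h,j}$ exactly when at least $j$ of $y_1,\dots,y_h$ are derived. This standard \emph{counter} has length $O(\ga h)$ for $\ga\ge1$.
\end{exmp}

Encodings and programs simulate each other by the dual rail translation (see \cite{BKNW,KS}). We record the sizes.

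\begin{lem}\label{lem-sim}
{\rm (i)} Suppose that a program of length $\ell$ with inputs $\sn_x,\spp_x$ $(x\in\At)$ accepts $\{\sn_x: x\in N(c)\}\cup\{\spp_x:x\in P(c)\}$ exactly when $\Gamma\models c$. Then $\Gamma$ has an encoding of length $\ell+O(n)$ whose auxiliary variables are the variables of the program.

{\rm (ii)} Let $c_0$ and $c_u$ $(u\in U)$ be clauses on pairwise disjoint sets of atoms, and put $c_Y=c_0\vee\bigvee_{u\in Y}c_u$ for $Y\subseteq U$. Suppose that $\Gamma$ has an encoding for the clauses $c_Y$ with length $\ell\ge1$ and $V$ variables. Then the property $\Gamma\models c_Y$ of $Y$ is computed by a program with $O(\ell)$ rules and $2V+1$ internal variables, and also by a binary program of length $O(\ell)$.
\end{lem}

\begin{proof}
(i) Read the rules as clauses, and add $\ol x\vee\sn_x$, $x\vee\spp_x$ and $\ol g$. If $\Gamma\models c$, propagation derives $g$ and hence a contradiction. Otherwise some model $v$ of $\Gamma$ falsifies $c$. The clause falsified by $v$ alone is not implied by $\Gamma$, so its inputs do not derive $g$. Extend $v$ by making true exactly the variables they derive. This satisfies the CNF and $\ol c$, so no contradiction can be derived.

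(ii) We may assume that the encoding $\Phi$ has no empty clause. Take a variable $[l]$ for each literal $l$ over the variables of $\Phi$. For each clause $C\in\Phi$ and $l\in C$, take the rule $\{[\ol{l'}]:l'\in C\setminus\{l\}\}\to[l]$. Add the rules $\{[x],[\ol x]\}\to g$. Whenever $[\ol l]$ exists, add $\emptyset\to[\ol l]$ if $l\in c_0$, and $\{u\}\to[\ol l]$ if $l\in c_u$. This program simulates unit propagation. For the binary version, introduce a variable for each prefix and each suffix of $C$, derived when all its literals are false. The rule for $l\in C$ then needs only the prefix before $l$ and the suffix after it.
\end{proof}

\section{Lower Bounds for Programs}\label{sec-prog}
\subsection{Packings}
An \emph{$(M,k,t,\Delta)$-packing} on $U$ is a list $\cF$ of $M$ subsets of $U$, each of size at least $k$, such that every $t$-element set lies in at most $\Delta$ members. For $Y\subseteq U$, let $\Cont_\cF(Y)$ say that $Y$ contains a member of $\cF$. Let $\Hit_\cF(Y)$ say that $Y$ is a \emph{transversal} of $\cF$, that is, meets every member.

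Throughout this subsection $\cF$ is such a packing with $t\ge2$, the numbers $K$ and $s$ are positive integers, and
\[
\rho=\ln(8M)/k .
\]
We assume $\rho K\le1/2$. A \emph{random set} contains each element of $U$ independently with probability $\rho$. It fails to be a transversal of $\cF$ with probability at most $Me^{-\rho k}=1/8$. It meets a given set of size at most $K$ with probability at most $1/2$.

Call a set \emph{$s$-wide} for a family $\cA$ if it is a transversal of $\cA$ but contains no transversal of size less than $s$. The following is the usual branching argument.

\begin{lem}\label{lem-branch}
Let $h,j\ge1$, and let all members of $\cA$ have size at most $h$. Then there are at most $h^j$ sets of size $j$ such that every set that is $j$-wide for $\cA$ contains one of them. In particular, a random set is $j$-wide for $\cA$ with probability at most $(\rho h)^j$.
\end{lem}

\begin{proof}
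Grow a tree of sets from the root $\emptyset$. If a node $C$ has size less than $j$ and is not a transversal, choose $A\in\cA$ disjoint from $C$, and give $C$ the children $C\cup\{u\}$ for $u\in A$. A $j$-wide set that contains a node of size less than $j$ also contains one of its children. So it contains a node of depth $j$.
\end{proof}

\begin{lem}\label{lem-cont}
Let a binary program with $V$ internal variables compute $\Cont_\cF$. If $K\ge4t$ and $V|U|^t(\rho K)^s\le1/8$, then
\[
V\ge\frac{MK}{4t\Delta s^t}.
\]
\end{lem}

\begin{proof}
We attach to each variable $z$ a family $\cT_z$ of subsets of $U$ of size at most $K$. Initially $\cT_u=\{\{u\}\}$ for the inputs $u$, and the other families are empty. We apply the following steps as long as they add a new set.
\begin{itemize}
\item[(a)] If $B\to z$ is a rule, $|T|\le K$, and $T$ contains a member of $\cT_y$ for every $y\in B$, add $T$ to $\cT_z$.
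\item[(b)] If $z$ is internal, $|T|<t$, and $T$ meets every transversal of $\cT_z$ of size less than $s$, add $T$ to $\cT_z$.
\end{itemize}

We first show that $\cT_g$ stays empty. Suppose $T_0\in\cT_g$. Step (b) is applied at most $V|U|^t$ times. By Lemma~\ref{lem-branch}, with probability at least $1-\frac18-\frac12-\frac18>0$, a random set $Z$ is a transversal of $\cF$, misses $T_0$, and is not $s$-wide for any family $\cT_z$ as it stood just before an application of (b) to it. Fix such a $Z$ and let $Y=U\setminus Z$.

By induction on the steps, if $Y$ contains some $T\in\cT_z$, then $Y$ derives $z$. This is clear initially and for (a). If $T$ is added by (b), then $Z$, being disjoint from $T$, contains no transversal of $\cT_z$ of size less than $s$. Since $Z$ is not $s$-wide, it is not a transversal at all, and so $Y$ contains an earlier member of $\cT_z$. This completes the induction. Now $T_0\subseteq Y$ shows that $Y$ is accepted, although it contains no member of $\cF$. Hence $\cT_g=\emptyset$.

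Consider the final families. Call $z$ \emph{critical} for $X\in\cF$ if $X$ contains a member of $\cT_z$, but none of size less than $t$. Inputs are never critical. Let $\cC_z$ be the family of transversals of $\cT_z$ of size less than $s$. If $z$ is critical for $X$, then $X$ is a transversal of $\cC_z$, and by (b) it is $t$-wide for $\cC_z$. By Lemma~\ref{lem-branch}, each $z$ is therefore critical for at most $\Delta s^t$ members of $\cF$.

It remains to show that every $X\in\cF$ has at least $K/(4t)$ critical variables. List the variables derived by $X$ in the order of derivation, and fix for each internal one a rule whose body comes earlier. Let $z^*$ be the first variable in the list such that $X$ contains no member of $\cT_{z^*}$. It exists because $g$ is listed, and it is internal. Let $H$ consist of $z^*$ and the critical variables before it.

For each $z\in H$ and each noncritical $y$ in the body of its rule, choose a member of $\cT_y$ of size less than $t$ contained in $X$. This is possible since $y$ precedes $z^*$. The union $W\subseteq X$ of the chosen sets has size at most $2t|H|$. If $|W|\le K$, then (a) and induction along the list give $W\in\cT_z$ for all $z\in H$. This contradicts the choice of $z^*$. Thus $|H|-1>K/(2t)-1\ge K/(4t)$.
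\end{proof}

The function $\Hit_\cF$ is the Boolean dual of $\Cont_\cF$. However, dualizing a cyclic program turns its least fixed point into a greatest one, so a separate proof is needed. Here the families are refined rather than enlarged.

\begin{lem}\label{lem-hit}
Let a program with $R$ rules and $V$ internal variables compute $\Hit_\cF$. If $K\ge t$ and $R(\rho K)^s\le1/8$, then
\[
R\ge\frac{MK}{t\Delta s^t}\qquad\text{and}\qquad V\ge\frac{M}{\Delta s^t}.
\]
\end{lem}

\begin{proof}
Say that $z$ \emph{fails} for $X\in\cF$ if $U\setminus X$ does not derive $z$. The goal fails for every $X$, and an input $u$ fails exactly when $u\in X$. For each rule $e$ whose head fails for $X$, fix a variable $y(e,X)$ in its body that fails for $X$.

We maintain lists $\cT_z$ of sets of size less than $t$. For an input $u$, the list consists of $\{u\}$ and never changes. For an internal variable it initially consists of $\emptyset$. The following notions refer to the current lists.
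\begin{itemize}
\item A variable $z$ is \emph{critical} for $X$ if it fails for $X$ and $X$ contains no member of $\cT_z$. Inputs are never critical.
\item A member $X$ is \emph{cheap} if at most $K/t$ rules have a head that is critical for $X$.
\item If $z$ fails for $X$ and is not critical, $W(z,X)$ is the first member of $\cT_z$ contained in $X$.
\item The set $W_X$ is the union of $W(y(e,X),X)$ over the rules $e$ whose head is critical for $X$ while $y(e,X)$ is not. If $z$ is critical for $X$, we put $W(z,X)=W_X$.
\end{itemize}
We always have $W(z,X)\subseteq X$, and $|W(z,X)|\le K$ if $X$ is cheap. For a rule $e$ let
\[
\cB_e=\{W(y(e,X),X): X\text{ is cheap and the head of $e$ fails for }X\}.
\]

Repeat the following step while it is possible. Take a rule $e$ with head $z$, an entry $T$ of $\cT_z$, and a transversal $C$ of $\cB_e$ with $|C|<s$ and $C\cap T=\emptyset$. Replace $T$ by the sets $T\cup\{u\}$ for $u\in C$, and \emph{discard} those of size $t$. The entries ever created for $z$ form a tree of depth at most $t$ in which each node has fewer than $s$ children. So the process stops, and at most $s^t$ sets are discarded for each $z$.

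We claim that no member is cheap at the end. Suppose that $X_0$ is. By Lemma~\ref{lem-branch}, with positive probability a random set $Y$ is a transversal of $\cF$, misses $W(g,X_0)$, and is not $s$-wide for any of the final families $\cB_e$. Fix such a $Y$. We show by induction on the derivation that
\begin{equation}\label{eq-ind}
\text{if $Y$ derives $z$, and $z$ fails for a cheap $X$, then $Y$ meets $W(z,X)$.}
\end{equation}
For an input $z\in Y$ we have $W(z,X)=\{z\}$. Let $z$ be derived by a rule $e$. By induction, $Y$ is a transversal of $\cB_e$. If $z$ is critical for $X$, then $W(z,X)=W_X$ contains $W(y(e,X),X)\in\cB_e$, so $Y$ meets it. Otherwise $W(z,X)$ is an entry of $\cT_z$. As $Y$ is not $s$-wide, it contains a transversal $C$ of $\cB_e$ with $|C|<s$. Since the process has stopped, $C$ meets that entry. This proves (\ref{eq-ind}). But $Y$ derives $g$ and misses $W(g,X_0)$, which is a contradiction.

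Finally we count. Initially nothing is critical. A variable that is critical for $X$ remains so, since entries are only replaced by supersets. \emph{Record} the pair $(z,X)$ if $z$ becomes critical for $X$ in a step before which $X$ is cheap. In that step $X$ contains the removed entry $T$, and $C$ meets $W(y(e,X),X)\subseteq X$ in some element $u$. Hence $X$ contains $T\cup\{u\}$, which must have been discarded. Each $z$ is therefore recorded with at most $\Delta s^t$ members.

On the other hand, every $X$ ceases to be cheap at some step. So the variables recorded with $X$ are together the heads of more than $K/t$ rules, and in particular there is at least one of them. Summing over $X$ gives $R\Delta s^t\ge MK/t$ and $V\Delta s^t\ge M$.
\end{proof}

\subsection{Packings of Intersections}
A small theory must be able to describe our packing, so we build it from few sets. Given $A_1,\dots,A_q\subseteq U$ with $|U|=d$, put $X_S=\bigcap_{a\in S}A_a$ for $S\subseteq[q]$. For $r\le q$, let $\cF_r$ be the list of all $X_S$ with $|S|=r$. Every $X_S$ with $|S|\le r$ contains a member of $\cF_r$.

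\begin{lem}\label{lem-random}
Let $b\ge r$ and $t$ be positive integers, let $0<p\le1$, and put $k=dp^r/2$. If
\[
\binom qr e^{-k/4}+\binom qb(dp^b)^t<1,
\]
then there are $A_1,\dots,A_q$ for which $\cF_r$ is a $\bigl(\binom qr,k,t,\binom br\bigr)$-packing.
\end{lem}

\begin{proof}
Put each element into each $A_a$ independently with probability $p$. By the Chernoff bound, a given member of $\cF_r$ has fewer than $k$ elements with probability at most $e^{-k/4}$. Any $b$ given sets share $t$ elements with probability at most $(dp^b)^t$. So for some outcome none of these events occurs. Each $t$-element set then lies in fewer than $b$ of the $A_a$, and hence in at most $\binom br$ members of $\cF_r$.
\end{proof}

From now on let $\lambda=2^{(\log n)^{2/3}}$, so that $\lambda=n^{o(1)}$. In lower bounds $n$ is assumed to be sufficiently large.

\begin{prop}\label{prop-hard}
Fix $r\ge1$, and let $r\le q\le n$ and $\lambda\le d\le n$. There are $A_1,\dots,A_q$ such that every binary program for $\Cont_{\cF_r}$ or for $\Hit_{\cF_r}$ has length at least $q^rd\,n^{-o(1)}$.
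\end{prop}

\begin{proof}
Take $b=t=\lceil\sqrt{\log n}\,\rceil$ and $p=n^{-3/t}$. Then $k=d\,2^{-O(\sqrt{\log n})}\ge\sqrt\lambda$ and $\binom qb(dp^b)^t\le n^{-t}$, so Lemma~\ref{lem-random} applies. It gives $M\ge(q/r)^r$ and $\Delta\le t^r$. Put $K=\lfloor1/(2\rho)\rfloor$. Since $\ln(8M)=O(\log n)$, we have $K\ge d\,n^{-o(1)}$ and $K\ge4t$.

We may assume that the program has length at most $n^{r+1}$. Then $s=\lceil(r+t+1)\log n\rceil+3$ satisfies the hypotheses of Lemmas~\ref{lem-cont} and~\ref{lem-hit}. The result follows because $t\Delta s^t=2^{O(\sqrt{\log n}\,\log\log n)}$.
\end{proof}

\section{Encodings from Horn Theories}\label{sec-formula}
In this section $\Sigma$ is given by its clauses, and we consider its exterior. We begin by writing the algorithm of \cite{MO} as an encoding.

\begin{thm}\label{th-up}
Fix $\ga\ge1$. If a Horn theory $\Sigma$ has $n$ atoms and length at most $L$, where $L\ge n$, then $\sigma_\ga(\Sigma)$ has an encoding of length $O(n^\ga L)$ with $O(n^{\ga+1})$ variables.
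\end{thm}

\begin{proof}
By (\ref{eq-cost}), $\sigma_\ga(\Sigma)\models c$ holds if and only if every $S\subseteq\At$ with $|S|\le\ga$ passes the following test: either no model of $\Sigma$ makes $N(c)\setminus S$ true, or the least such model has more than $\ga-|S|$ true atoms in $P(c)$. Indeed, a failed test exhibits a model of cost at most $\ga$. Conversely, a model $v$ of cost at most $\ga$ makes the test fail for $S=\OFF(v)\cap N(c)$.

For each $S$ take a copy of $\Sigma$ on variables $x^S$, read as rules, where negative clauses receive the head $\bot^S$. Add $\{\sn_x\}\to x^S$ for $x\notin S$, and $\{\bot^S\}\to x^S$ for all $x$. Derive $g^S$ from $\bot^S$, and also, by a counter, when more than $\ga-|S|$ atoms $x$ have both $\spp_x$ and $x^S$ derived. Thus $g^S$ is derived exactly when $S$ passes. Derive $g$ from the set of all $g^S$. Each $S$ contributes length $O(L)$ and $O(n)$ variables, and Lemma~\ref{lem-sim}(i) completes the proof.
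\end{proof}

For the lower bounds, let $A_1,\dots,A_q\subseteq U$ with $q>\ga$. The theory $\Sigma_1$ has atoms $x_a,x'_a$ for $a\in[q]$, and $y_u,u^0,\dots,u^\ga$ for $u\in U$. As in a reduction of \cite{MO}, an atom is repeated so that $\ga$ flips cannot change all its copies. The clauses are
\[
\Bigl(\bigwedge_{a:\,u\notin A_a}x_a\Bigr)\to y_u\quad(u\in U),\qquad
u^h\wedge y_u\to x'_a\quad(u\in A_a,\ 0\le h\le\ga),\qquad
\bigvee_{a\in[q]}\ol{x'_a}.
\]
For fixed $\ga$ there are $O(q+d)$ atoms, and the length is $O(qd)$. For $Y\subseteq U$ write $Y^*=\{u^h:u\in Y,\ 0\le h\le\ga\}$.

\begin{lem}\label{lem-g1}
Let $c_Y$ be the negative clause with $N(c_Y)=\{x_1,\dots,x_q\}\cup Y^*$. Then $\sigma_\ga(\Sigma_1)\models c_Y$ if and only if $\Hit_{\cF_{\ga+1}}(Y)$.
\end{lem}

\begin{proof}
Suppose that some model has cost at most $\ga$. Then $S=\{i:x_i\text{ is false}\}$ has at most $\ga$ elements. Choose $a$ with $x'_a$ false. If $u\in Y\cap X_{S\cup\{a\}}$, then $y_u$ is true and so is some $u^h$, which forces $x'_a$ to be true. Hence $Y$ misses $X_{S\cup\{a\}}$, and therefore misses a member of $\cF_{\ga+1}$.

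Conversely, let $Y$ miss $X_{S\cup\{a\}}$, where $|S|=\ga$. Make $x_i$ false exactly for $i\in S$, and $x'_i$ false exactly for $i=a$. Make $y_u$ true exactly for $u\in X_S$, and $u^h$ true exactly for $u\in Y$. This is a model of cost $\ga$. The lemma now follows from (\ref{eq-cost}).
\end{proof}

\begin{thm}\label{th-formula}
Fix $\ga\ge1$, and let $n\le L\le n^2$. There is a Horn theory $\Sigma$ with at most $n$ atoms and $\|\Sigma\|\le L$ such that every encoding of $\sigma_\ga(\Sigma)$, even for negative clauses only, has length at least $n^{\ga-o(1)}L$.
\end{thm}

\begin{proof}
Let $q=\lfloor n/\lambda^2\rfloor$ and $d=\lceil\max\{\lambda,L/(n\lambda)\}\rceil$, and take the sets of Proposition~\ref{prop-hard} for $r=\ga+1$. Then $\Sigma_1$ has $o(n)$ atoms and length $o(L)$. By Lemmas~\ref{lem-sim}(ii) and~\ref{lem-g1}, every encoding has length at least $q^{\ga+1}d\,n^{-o(1)}\ge n^{\ga-o(1)}L$.
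\end{proof}

For the number of variables, the factor $n^{o(1)}$ can be removed.

\begin{thm}\label{th-var}
Fix $\ga\ge1$. There is a Horn theory $\Sigma$ with at most $n$ atoms and $\|\Sigma\|\le n^2$ such that every encoding of $\sigma_\ga(\Sigma)$ of length $\ell$, even for negative clauses only, has
\[
\Omega\bigl(n^{\ga+1}/(1+\log_n\ell)^{6\ga+6}\bigr)
\]
variables. Thus polynomial length requires $\Omega(n^{\ga+1})$ variables, and for fixed $\delta>0$ an encoding with $O(n^{\ga+1-\delta})$ variables has length $2^{n^{\Omega(1)}}$.
\end{thm}

\begin{proof}
Let $q=d=\lfloor\varepsilon n\rfloor$, with a constant $\varepsilon>0$ small enough for $\Sigma_1$ to meet the size bounds. Apply Lemma~\ref{lem-random} with $r=\ga+1$, $b=t=6r$ and $p=n^{-3/t}$. Its hypothesis holds because $k=\Theta(\sqrt n)$ and $\binom qb(dp^b)^t\le n^{-t}$. We get $M=\Theta(n^{\ga+1})$ and $\Delta=O(1)$.

By Lemmas~\ref{lem-sim}(ii) and~\ref{lem-g1}, an encoding with $V$ variables gives a program for $\Hit_{\cF_r}$ with $R=O(\ell)$ rules and $2V+1$ internal variables. For $K=t$ we have $\rho K\le n^{-1/3}$. Lemma~\ref{lem-hit} therefore applies with $s=\lceil3\log_n(8R)\rceil$ and yields $2V+1\ge M/(\Delta s^t)$.
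\end{proof}

\section{Encodings from Characteristic Sets}\label{sec-char}
We now assume that $\Sigma$ is given by $\cM=\charset(\Sigma)$, with $|\cM|=m\ge1$. Unlike in Section~\ref{sec-formula}, the known algorithms must be improved before they meet the lower bounds.

\subsection{Interiors}
The algorithm of \cite{MO} searches a neighborhood afresh each time the query is extended. The following encoding handles each way of leaving the theory only once.

\begin{lem}\label{lem-int}
For fixed $\ga\ge1$, a Horn encoding of $\sigma_{-\ga}(\Sigma)$ can be constructed from $\cM$ in $O(n^{\ga+1}m)$ time.
\end{lem}

\begin{proof}
Give all vectors an extra coordinate $0\notin\At$ with value zero. A vector $v'$ is not a model of $\Sigma$ exactly when there is a $j\in\At\cup\{0\}$ with $v'_j=0$ such that every $w\in\cM$ with $w_j=0$ has a zero in $\ON(v')$. Consequently, $v$ is not a model of $\sigma_{-\ga}(\Sigma)$ exactly when there are $j$ and $S\subseteq\At\setminus\{j\}$ with $|S|+v_j\le\ga$ such that
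\begin{equation}\label{eq-int}
\text{every $w\in\cM$ with $w_j=0$ has a zero in $(\ON(v)\setminus\{j\})\cup S$.}
\end{equation}
Indeed, from a nonmodel $v'$ within distance $\ga$ of $v$ we obtain such a pair by taking its $j$ and $S=\ON(v')\setminus\ON(v)$. From a pair we obtain such a nonmodel by taking $\ON(v')=(\ON(v)\setminus\{j\})\cup S$.

Introduce variables $z_{w,j}$, and the clauses $x\to z_{w,j}$ for all atoms $x\in\OFF(w)\setminus\{j\}$. For each $j$ and each $S\subseteq\At\setminus\{j\}$ with $|S|\le\ga$, add the clause
\[
\bigvee\{\ol{z_{w,j}}: w\in\cM,\ w_j=0,\ S\subseteq\ON(w)\},
\]
extended by the positive literal $j$ if $|S|=\ga$ and $j\ne0$.

A vector $v$ extends to a model of these clauses if and only if it does so with the least values of the $z_{w,j}$ allowed by the first group. With those values, the clause for $(j,S)$ is false exactly when (\ref{eq-int}) holds and $|S|+v_j\le\ga$. So the models of this Horn CNF project onto those of $\sigma_{-\ga}(\Sigma)$, and it is an encoding. Writing it down takes $O(n^2m+n^{\ga+1}m)$ time.
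\end{proof}

For the lower bound, let $A_1,\dots,A_q\subseteq U$ with $q>\ga$. Let $\cD$ be the family of subsets of $[q]$ obtained by prescribing at most $\ga$ binary digits. For fixed $\ga$ it has $O(\log^\ga q)$ members. Given $a\in[q]$ and at most $\ga$ other elements, some $D\in\cD$ contains $a$ and none of the others.

The theory $\Sigma_2$ has atoms $x_a,x'_a$ for $a\in[q]$, and $u^0,\dots,u^\ga$ for $u\in U$. It is generated by the vectors whose sets of false atoms are
\[
\{u^h\},\qquad\{x_a:a\in D\},\qquad
Z(u,h,D)=\{u^h\}\cup\{x_a:u\notin A_a\}\cup\{x'_a:a\in D,\ u\in A_a\},
\]
for $u\in U$, $0\le h\le\ga$ and $D\in\cD$. A vector with at least one false atom is a model exactly when its set of false atoms is a union of such sets.

\begin{lem}\label{lem-g2}
Let $N(c_Y)=Y^*$ and $P(c_Y)=\{x_a,x'_a:a\in[q]\}$. Then $\sigma_{-\ga}(\Sigma_2)\models c_Y$ if and only if $\Cont_{\cF_{\ga+1}}(Y)$.
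\end{lem}

\begin{proof}
Suppose that $X_{S\cup\{a\}}\subseteq Y$ with $|S|=\ga$, and let $v$ falsify $c_Y$. Obtain $v'$ from $v$ by making $x_i$ true for $i\in S$. The atom $x'_a$ is false in $v'$. If $v'$ were a model, we would have $x'_a\in Z(u,h,D)\subseteq\OFF(v')$ for some $u,h,D$. This gives $u\in X_{S\cup\{a\}}$ and $u\notin Y$, which is impossible. So $v$ is not a model of the interior.

Now suppose that $Y$ contains no member of $\cF_{\ga+1}$. The vector $v$ with $\ON(v)=Y^*$ falsifies $c_Y$. We show that every $v'$ within distance $\ga$ of $v$ is a model of $\Sigma_2$. It has a false atom since $q>\ga$. A false atom $u^h$ is covered by its singleton. A false atom $x_a$ is covered by a set of the second kind that avoids the at most $\ga$ true atoms $x_i$.

For a false atom $x'_a$, let $S=\{i:x_i\in\ON(v')\}$. Since $|S|\le\ga$, there is a $u\in X_{S\cup\{a\}}\setminus Y$. At least one copy $u^h$ is still false in $v'$. Choose $D\in\cD$ containing $a$ and no $i$ with $x'_i\in\ON(v')$. Then $x'_a\in Z(u,h,D)\subseteq\OFF(v')$.
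\end{proof}

\begin{thm}\label{th-int}
Fix $\ga\ge1$ and $\gamma>0$. Given the $m$ characteristic models of a Horn theory $\Sigma$ on $n$ atoms, one can construct an encoding of $\sigma_{-\ga}(\Sigma)$, and decide a query $\sigma_{-\ga}(\Sigma)\models c$, in $O(n^{\ga+1}m)$ time.

For $n^\gamma\le m\le n$, there is a Horn theory $\Sigma$ with at most $n$ atoms and at most $m$ characteristic models such that every encoding of $\sigma_{-\ga}(\Sigma)$ has length at least $n^{\ga+1-o(1)}m$.
\end{thm}

\begin{proof}
The first part follows from Lemma~\ref{lem-int}. For the second, let $q=\lfloor n/4\rfloor$ and $d=\lfloor m/\log^{\ga+1}n\rfloor$, and take the sets of Proposition~\ref{prop-hard} for $r=\ga+1$. Then $\Sigma_2$ has at most $n$ atoms and $O(d\log^\ga n)=o(m)$ generators. Apply Lemmas~\ref{lem-sim}(ii) and~\ref{lem-g2}.
\end{proof}

Our constructions also give weaker, conditional bounds for arbitrary algorithms. Under the strong exponential time hypothesis, for fixed $r\ge2$ and $\varepsilon>0$, one cannot decide in $O(q^{r-\varepsilon})$ time whether $r$ of $q$ given sets cover a universe of size polylogarithmic in $q$ \cite{PW}. Let the $A_a$ be the complements of these sets, and take $Y=U$ in Lemma~\ref{lem-g1} and $Y=\emptyset$ in Lemma~\ref{lem-g2}. The hypothesis then excludes time $O(n^{\ga-\varepsilon}L)$ for formula-based exteriors and time $O(n^{\ga+1-\varepsilon}m)$ for model-based interiors. This argument says nothing about the factor $m$, which is polylogarithmic in these instances.

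\subsection{Exteriors}
Here we enumerate sets of characteristic models instead of sets of atoms. Let $\ga\ge2$ and fix a clause $c$. For $W\subseteq\cM$ let
\[
F(W)=\bigcup_{w\in W}\OFF(w)\qquad\text{and}\qquad Z(W)=F(W)\cap N(c),
\]
and define
\[
v^W=\bigwedge\{w\in\cM:Z(\{w\})\subseteq Z(W)\}\quad\text{if }1\le|W|<\ga,\qquad
v^W=\bigwedge_{w\in W}v^{\{w\}}\quad\text{if }|W|=\ga.
\]
In both cases $v^W$ is a model of $\Sigma$ whose set of false atoms in $N(c)$ is $Z(W)$.

\begin{lem}\label{lem-ext}
If some model of $\Sigma$ has cost at most $\ga$, then so does some $v^W$.
\end{lem}

\begin{proof}
Let $v=\bigwedge W_0$ have cost at most $\ga$, where $\emptyset\ne W_0\subseteq\cM$. Choose a smallest nonempty $W\subseteq W_0$ with $Z(W)=Z(W_0)$. Since $|Z(W_0)|\le\ga$, we have $|W|\le\ga$. The vectors $v^W$ and $v$ agree on $N(c)$, so it suffices to show $v^W\le v$.

This is immediate if $|W|<\ga$. If $|W|=\ga$, no member of $W_0$ has two false atoms in $N(c)$, since that member and at most $\ga-2$ others would cover $Z(W_0)$. So each $w\in W_0$ satisfies $Z(\{w\})\subseteq Z(\{w'\})$ for some $w'\in W$, and then $v^W\le v^{\{w'\}}\le w$.
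\end{proof}

For the lower bounds, let $A_1,\dots,A_q\subseteq U$ with $q\ge\ga\ge1$. The theory $\Sigma_3$ has atoms $x_a$ for $a\in[q]$, and $u^0,\dots,u^\ga$ for $u\in U$. It is generated by the $q$ vectors $w^a$ with $\OFF(w^a)=\{x_a\}\cup(U\setminus A_a)^*$. It also has a Horn formula of length $O(\ga qd)$, which states that some $x_a$ is false and that $u^h\leftrightarrow\bigwedge_{a:\,u\notin A_a}x_a$ for all $u$ and $h$.

\begin{lem}\label{lem-g3}
Let $N(c_Y)=\{x_1,\dots,x_q\}$ and $P(c_Y)=Y^*$. Then $\sigma_\ga(\Sigma_3)\models c_Y$ if and only if $\Hit_{\cF_\ga}(Y)$.
\end{lem}

\begin{proof}
For $S\ne\emptyset$, the model $\bigwedge_{a\in S}w^a$ has cost $|S|+(\ga+1)|Y\cap X_S|$. This is at most $\ga$ exactly when $|S|\le\ga$ and $Y$ misses $X_S$. Now use (\ref{eq-cost}).
\end{proof}

\begin{thm}\label{th-ext}
Fix $\ga\ge2$. Given the $m$ characteristic models of a Horn theory $\Sigma$ on $n$ atoms, one can construct an encoding of $\sigma_\ga(\Sigma)$, and decide a query $\sigma_\ga(\Sigma)\models c$, in $O(m^\ga n)$ time.

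For $\ga\le m\le n$, there is a Horn theory $\Sigma$ with at most $n$ atoms and at most $m$ characteristic models such that every encoding of $\sigma_\ga(\Sigma)$ has length at least $m^\ga n^{1-o(1)}$.
\end{thm}

\begin{proof}
We give a program for Lemma~\ref{lem-sim}(i). For $1\le|W|<\ga$, take the rules
\[
\{\sn_x\}\to z_{W,w}\quad(w\in\cM,\ x\in\OFF(w)\setminus F(W)),\qquad
\{z_{W,w}:w_x=0\}\to y_{W,x}\quad(x\in\At).
\]
For $|W|=\ga$, take the rules $\{y_{\{w\},x}:w\in W\}\to y_{W,x}$. Then $z_{W,w}$ is derived exactly when $Z(\{w\})\not\subseteq Z(W)$, and $y_{W,x}$ exactly when $x$ is true in $v^W$.

The cost of $v^W$ is the number of $x\in F(W)$ with $\sn_x$ present, plus the number of $x$ with both $\spp_x$ and $y_{W,x}$ derived. A counter derives $g^W$ when this exceeds $\ga$, and $g$ is derived from the set of all $g^W$. The program is correct by (\ref{eq-cost}) and Lemma~\ref{lem-ext}. It can be written in $O(m^{\ga-1}\cdot mn+m^\ga\cdot n)$ time.

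For the lower bound, let $q=\min\{m,\lfloor n/2\rfloor\}$ and $d=\lfloor n/(2\ga+2)\rfloor$. Take $\Sigma_3$ with the sets of Proposition~\ref{prop-hard} for $r=\ga$, and apply Lemmas~\ref{lem-sim}(ii) and~\ref{lem-g3}.
\end{proof}

The lower bound also holds for $\ga=1$, but we have no matching encoding in that case.

We next let $\ga$ grow and restrict the negative part of the query. The same theory serves for both representations.

\begin{thm}\label{th-short}
Fix $\delta>0$. Let $q=q(n)$ be even with $q\to\infty$ and $q=n^{o(1)}$, and let $\ga=q/2$. For all large $n$ there is a Horn theory $\Sigma$ with at most $n$ atoms, $\|\Sigma\|\le n$ and $|\charset(\Sigma)|\le q$ such that every encoding of $\sigma_\ga(\Sigma)$ for the clauses with $|N(c)|\le q$ has length at least $2^{(1-\delta)q}$.
\end{thm}

\begin{proof}
Let $d=\lfloor\sqrt n\rfloor$, so that $\Sigma_3$ meets the size bounds. Fix $0<\varepsilon<1/3$, and put
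\[
r=\ga,\qquad b=\lceil(1+3\varepsilon)\ga\rceil,\qquad p=d^{-(1-\varepsilon)/\ga},\qquad
t=1+\Bigl\lceil\frac{q+2}{\varepsilon\log d}\Bigr\rceil .
\]
Then $k=d^\varepsilon/2$ and $dp^b\le d^{-2\varepsilon+3\varepsilon^2}\le d^{-\varepsilon}$. The two terms in Lemma~\ref{lem-random} are at most $2^qe^{-k/4}=o(1)$ and $2^qd^{-\varepsilon t}\le1/4$. We obtain a packing with $M=2^{q-o(q)}$ and
\[
\Delta=\binom b{b-\ga}\le\binom q{\lceil3\varepsilon\ga\rceil}\le2^{(H(3\varepsilon/2)+o(1))q},
\]
where $H$ is the binary entropy function.

For $K=t$ we have $\rho K\le d^{-\varepsilon/2}$, since $q=d^{o(1)}$. If a program for $\Hit_{\cF_\ga}$ has $R\le2^q$ rules, Lemma~\ref{lem-hit} applies with $s=\lceil2(q+3)/(\varepsilon\log d)\rceil$. Here $t\log s=O((1+q/\log d)\log q)=o(q)$. In all cases, therefore, $R\ge2^{(1-H(3\varepsilon/2)-o(1))q}$. Choose $\varepsilon$ with $H(3\varepsilon/2)<\delta$, and apply Lemmas~\ref{lem-sim}(ii) and~\ref{lem-g3}.
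\end{proof}

In particular, polynomial-length encodings of exteriors cannot extend the tractable range $|N(c)|=O(\log n)$ of \cite{MO} to any bound that is $\omega(\log n)$.

\section{Encodings for Envelopes of the Exteriors}\label{sec-env}
The envelope $\sigma_\ga(\Sigma)_e$ is a Horn theory, so one might expect it to have shorter encodings than the exterior. With characteristic models, passing to the envelope does make deduction easy \cite{MO}. With formulas, the worst-case bounds do not change.

\begin{lem}\label{lem-env}
For any theory $\Gamma$, we have $\Gamma_e\models c$ if and only if $\Gamma$ implies a Horn subclause of $c$ that contains all negative literals of $c$.
\end{lem}

\begin{proof}
The Horn theory $\Gamma_e$ implies $c$ exactly when it has no model making $N(c)$ true, or the least such model makes an atom of $P(c)$ true. Thus it implies $c$ exactly when it implies a subclause of the stated form. The models of a Horn clause are closed under conjunction, so $\Gamma$ and $\Gamma_e$ imply the same Horn clauses.
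\end{proof}

\begin{thm}\label{th-env}
Theorems~\ref{th-up}, \ref{th-formula} and~\ref{th-var} remain true with $\sigma_\ga(\Sigma)_e$ in place of $\sigma_\ga(\Sigma)$.
\end{thm}

\begin{proof}
The lower bounds use only negative clauses, on which the two theories agree by Lemma~\ref{lem-env}.

For the upper bound, keep the rules for $x^S$ and $\bot^S$ from the proof of Theorem~\ref{th-up}. By the test in that proof, the exterior implies the negative part of $c$ exactly when all $\bot^S$ are derived. It implies the negative part extended by $x\in P(c)$ exactly when $\bot^S$ is derived for all $|S|<\ga$ and $x^S$ is derived for all $|S|=\ga$. By Lemma~\ref{lem-env}, it suffices to add the rules
\[
\{\bot^S:|S|\le\ga\}\to g,\qquad
\{\spp_x\}\cup\{\bot^S:|S|<\ga\}\cup\{x^S:|S|=\ga\}\to g\quad(x\in\At).
\]
Their total length is $O(n^{\ga+1})$, and Lemma~\ref{lem-sim}(i) gives the encoding.
\end{proof}

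\end{document}
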